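# Does a Broadcast-Controlled Swarm Settle? Uniform versus Scaled Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcast control model of Segall and Bruckstein, agents with visibility range $R$ follow a linear gathering rule, and the leaders add a broadcast velocity $u$. On a fixed connected visibility graph the swarm tends to a rigid moving line, for both uniform and scaled influence. We keep $u$ and the leaders fixed, let the graph follow the positions, and ask whether the swarm still settles. The two influence models give opposite answers. With uniform influence, every solution converges exponentially to finitely many rigid line formations, each moving at a constant velocity. No assumption on connectivity or on $|u|$ is needed. With scaled influence, for every $0<|u|<R/3$ we construct a very large swarm that, from an open set of initial positions, stays connected and stretches and contracts forever.

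## 1 Introduction

Segall and Bruckstein [1] study a swarm in which some agents, the leaders, detect a broadcast velocity $u$ and add it to a local gathering rule. They solve the dynamics between consecutive changes of the visibility graph. If the graph is fixed and connected, the agents align in the direction of $u$ and move with a common velocity $\beta u$. With uniform influence, $\beta$ is the fraction of leaders. With scaled influence, $\beta$ is the leaders' share of the total degree.

The motion, however, changes the graph. In the scaled case this closes a loop: the links determine the speeds of the parts of the swarm, and differences in speed make and break links. We show that this loop can sustain an oscillation under an arbitrarily weak constant broadcast. We also show that sustained oscillation is impossible with uniform influence.

### 1.1 Statement of problem

There are $n$ agents with positions $p_i\in\mathbb R^2$ and a common visibility range $R$. We put $b_i=1$ for a leader and $b_i=0$ for a follower. The leaders and the vector $u$ do not change with time.

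**Definition 1.** The swarm *settles* if there are vectors $q_i,v_i$ such that $p_i(t)-q_i-tv_i\to0$ for every $i$.

A swarm that settles may have split into pieces with different velocities, but each inter-agent distance has a limit in $[0,\infty]$. Our question is whether every swarm settles.

### 1.2 The dynamics of the agents

Write $i\sim j$ for adjacency in the visibility graph, and $d_i$ for the degree of $i$. The two models of [1] are:

1. *Uniform influence:*
$$\dot p_i=\sum_{j\sim i}(p_j-p_i)+b_iu.\tag{U}$$
2. *Scaled influence:*
$$\dot p_i=\frac1{d_i}\sum_{j\sim i}(p_j-p_i)+b_iu.\tag{S}$$

An agent without neighbors has velocity $b_iu$.

A *solution* is a locally absolutely continuous path $p(t)$, with a measurable family of undirected graphs $G(t)$, that satisfies the equation for almost every $t$. We require $i\sim j$ when $|p_i-p_j|<R$ and $i\not\sim j$ when $|p_i-p_j|>R$. At distance exactly $R$ either choice is allowed. Solutions need not be unique, and our results hold for all of them.

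### 1.3 Literature survey and contribution

The closest work falls into four groups.

1. **Broadcast control.** The asymptotic results of [1] assume a fixed connected graph. That report also gives sufficient conditions for preserving links, and simulations with $|u|<R$ in which the graph becomes complete. Theorem 1 removes both assumptions on the graph for uniform influence. Theorem 2 shows that for scaled influence connectivity alone does not suffice.

2. **Bounded confidence without input.** For $u=0$, (U) and (S) are continuous-time Hegselmann–Krause systems. Convergence is then known from Blondel, Hendrickx and Tsitsiklis [2] and, for both models, from Hendrickx and Tsitsiklis [3]. In that setting the agents remain in their initial convex hull. With an input, groups can separate, overtake other groups and exchange members.

3. **Agents with different natural velocities.** Aeyels and De Smet [4] prove clustering for an attraction that is nondecreasing and saturates with distance. Here the attraction drops to zero at distance $R$. The potential is therefore not convex, and the clusters depend on the initial positions.

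4. **Oscillating bounded confidence systems.** Non-convergent discrete-time examples were found by Etesami and Touri [5], by Hegarty, Ognissanti and Wedin [6], and by Luo [7]. They use unequal or position-dependent ranges, so an agent can see another without being seen. In our example there is one range and visibility is always mutual. To our knowledge, oscillation caused by a constant input in this setting has not been shown before.

Several of our tools are adapted from elsewhere. Lemma 1 is a first-order analogue of the asymptotic velocity estimate of $N$-body scattering [8]. Lemma 2 uses a gradient inequality of Łojasiewicz type, cf. [9]. Heavy clusters joined by a few agents are a familiar source of slow motion in bounded confidence models, cf. [10]. A hysteretic relay with slow negative feedback is the classical relaxation oscillator.

### 1.4 Paper outline

Section 2 treats uniform influence. Section 3 analyzes a cascade of relays and builds a swarm with scaled influence that realizes it. Section 4 gives a summary and open questions. Existence of solutions is proved in Appendix A.

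## 2 Group dynamics with uniform influence

In this section we allow positions in any dimension and arbitrary constant inputs $w_i$:
$$\dot p=w-L_{G(t)}\,p.\tag{1}$$
Equation (U) is the planar case with $w_i=b_iu$.

### 2.1 Definitions

- $L_G$ is the Laplacian of $G$, acting on each coordinate. Its norm is at most $n$.
- $\Pi_G$ is the orthogonal projection onto $\ker L_G$. It averages over each component of $G$.
- $W(p)=\frac12\sum_{i<j}\min(|p_i-p_j|^2,R^2)$.
- $c$ and $C$ are positive constants that may depend on the solution.

Links have length at most $R$. Hence $W(p)$, $\dot p$, $\langle p,L_{G(t)}p\rangle$ and $p-\Pi_{G(t)}p$ are bounded along a solution. An absolutely continuous function has zero derivative almost everywhere on each level set, so pairs at distance $R$ do not affect the chain rule:
$$\frac{d}{dt}W(p)=\langle L_{G(t)}p,\dot p\rangle\quad\text{a.e.}\tag{2}$$

### 2.2 Asymptotic velocities

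**Lemma 1.** *For every solution of (1), the limit $v=\lim_{t\to\infty}p(t)/t$ exists.*

*Proof.* Put $z=p/t$ and $Q=\langle w,p\rangle-W(p)$. By (1) and (2),
$$\dot Q=|\dot p|^2,\qquad Q=\langle p,\dot p\rangle+O(1).$$
The function $H=Q/t-|z|^2/2$ is bounded for $t\ge1$, and
$$\dot H=\frac{|\dot p|^2}{t}-\frac{Q}{t^2}-\frac{\langle z,\dot p-z\rangle}{t}=\frac{|\dot p-z|^2}{t}+O(t^{-2}).$$
Thus $\int_1^\infty|\dot p-z|^2\,dt/t<\infty$.

Let $\rho(t)$ be the distance from $z(t)$ to the finite set of all vectors $\Pi_Gw$. Since $\Pi_{G(t)}\dot p=\Pi_{G(t)}w$ and $z-\Pi_{G(t)}z=O(1/t)$, we have
$$\rho\le|\dot p-z|+O(1/t).$$
So $\rho$ is square integrable as a function of $\log t$. It is also Lipschitz in $\log t$, because $t\dot z=\dot p-z$ is bounded. Hence $\rho\to0$. A continuous path that approaches a finite set converges to one of its points. qed

### 2.3 Deviations from motion at constant velocity

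**Lemma 2.** *The deviation $r(t)=p(t)-tv$ has a limit $q$, and $|r(t)-q|+|\dot r(t)|\le Ce^{-ct}$ for almost every $t$.*

*Proof.* Let $\mathcal G$ be the set of graphs whose edges join only agents with equal $v_i$. By Lemma 1, $G(t)\in\mathcal G$ for all large $t$, and we consider only such times. For $G\in\mathcal G$ put
$$E_G(r)=\tfrac12\langle r,L_Gr\rangle+\tfrac12R^2\,\#\{\text{non-edges of }G\}-\langle w-v,r\rangle .$$
Put also $E(t)=W(p(t))-\langle w-v,r(t)\rangle$. Since $L_Gv=0$, we have
$$E(t)=E_{G(t)}(r(t))=\min_{G\in\mathcal G}E_G(r(t)),\qquad \dot r=-\nabla E_{G(t)}(r),\qquad \dot E=-|\dot r|^2.\tag{3}$$

Call $G$ *balanced* if $\Pi_G(w-v)=0$. There are finitely many graphs, so one constant $c$ serves in both of the following statements.

- If $G$ is not balanced, then $|\nabla E_G|^2\ge|\Pi_G(w-v)|^2\ge c$ everywhere.
- If $G$ is balanced, the convex quadratic $E_G$ attains a minimum $e_G$, and $|\nabla E_G|^2\ge c(E_G-e_G)$.

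By Lemma 1, $E(t)=o(t)$. Balanced graphs must therefore occur at arbitrarily late times. At those times $E\ge\min_Ge_G$, so $E$ decreases to a finite limit $E_\infty$.

For large $t$ we have $E(t)-E_\infty\le1$, and no $e_G$ lies in $(E_\infty,E(t)]$. A balanced $G(t)$ then has $e_{G(t)}\le E_\infty$. Whether or not $G(t)$ is balanced, it follows that $\dot E\le-c(E-E_\infty)$. Hence, with a new $c$,
$$\int_t^{t+1}|\dot r|\le(E(t)-E_\infty)^{1/2}\le Ce^{-ct}.\tag{4}$$
Thus $r$ converges exponentially.

It remains to bound $\dot r$ pointwise. Let $s$ be a Lebesgue point of $|\dot r|$ with $\dot r(s)\ne0$, and put $\ell(t)=\int_s^t|\dot r|$. For almost every $t>s$, the Cauchy–Schwarz inequality and (3) give
$$\frac{\ell^2}{t-s}\le E(s)-E(t)\le E_{G(t)}(r(s))-E_{G(t)}(r(t))\le\ell\dot\ell+\frac n2\ell^2 .$$
So $e^{nt/2}\ell(t)/(t-s)$ is nondecreasing. Therefore $|\dot r(s)|\le e^{n/2}\ell(s+1)$, and (4) applies. qed

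### 2.4 The emergent formations

**Theorem 1.** *Every solution of (1) settles, and the positions and velocities converge exponentially in the sense of Lemma 2. The agents can be partitioned into clusters such that:*

a) *in each cluster, the limit velocity is the average of the inputs $w_i$ over the cluster;*

b) *agents in different clusters have limit distance at least $R$, possibly infinite;*

c) *for (U) with $u\neq0$, each cluster aligns on a line parallel to $u$, and its velocity is $u$ times its fraction of leaders;*

d) *if $G(t)$ is connected for all large $t$, there is a single cluster.*

*Proof.* Convergence is Lemma 2. Choose a graph $G$ that equals $G(t)$ on a set of times of infinite measure, and take its components as the clusters. This gives b) and d).

Letting $t\to\infty$ through these times in (3), we obtain
$$L_Gq=w-v,\qquad L_Gv=0.$$
Applying $\Pi_G$ gives $v=\Pi_Gw$, which is a).

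For (U), each $w_i-v_i$ is a multiple of $u$. The coordinates of the $q_i$ perpendicular to $u$ therefore form a vector in $\ker L_G$, so they are constant on each cluster. Together with a), this gives c). qed

## 3 Group dynamics with scaled influence

Multiplying (S) by $d_i$ shows that a leader acts with a force $d_iu$. Each link to a leader thus adds thrust.

We use this to build a chain with a heavy tail, a weak spring, a row of breakable groups of links, and a heavy head. While the links hold, the head outruns the tail and stretches the spring. Eventually the first group breaks. The lost thrust increases the load on the next group, and all the groups break in turn. The head is now slower than the tail, so the spring relaxes until the links form again.

### 3.1 A cascade of relays

Fix $0<g<1$ and put
$$K=\lceil 6/g\rceil,\qquad \delta=g/100,\qquad B=3+2K,\qquad A=\frac{2K(B+1)}{\delta}\log\frac{2B}\delta .$$
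On an interval $[0,t_*)$, consider locally absolutely continuous functions $T,\lambda_1,\dots,\lambda_K$ and measurable functions $\sigma_1,\dots,\sigma_K$ with values in $[-1,1]$. Define
$$J_0=T,\qquad J_a=g\lambda_a+(1-g)J_{a-1}.\tag{5}$$
We make three assumptions.

- **(C1)** For some constants with $0<\tau_a\le\tau_*/A$, almost everywhere,
$$|\tau_a\dot\lambda_a-(J_{a-1}-\lambda_a+\sigma_a)|\le\delta,\qquad|\tau_*\dot T+J_K|\le\delta .$$
- **(C2)** If $\lambda_a(t')\ge1+\delta$ and $\lambda_a\ge-1+\delta$ on $[t',t]$, then $\sigma_a(t)=1$. The same holds with $(\lambda_a,\sigma_a)$ replaced by $(-\lambda_a,-\sigma_a)$.
- **(C3)** $|T(0)|\le1$, and $-4\le\lambda_a(0)\le-2$ for all $a$.

**Lemma 3.** *Under (C1)–(C3), $|T|\le2+5\delta$ and $|\lambda_a|\le B$ throughout. If $t_*=\infty$, there are arbitrarily late times with $T\ge2-3\delta$ and $\sigma_1=1$. There are also arbitrarily late times with $T\le-2+3\delta$ and $\sigma_1=-1$.*

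*Proof.* We work on the maximal initial interval where $|T|\le3$. We will find $|T|\le2+5\delta$ there, so this interval is all of $[0,t_*)$.

Induction on $a$ gives $|\lambda_a|,|J_a|\le3+2a$, and hence $|\dot T|\le(B+1)/\tau_*$. Put $D=(\tau_*/A)\log(2B/\delta)$. We use two facts:

- $T$ changes by at most $\delta$ in time $2KD$.
- If $\tau_a\dot\lambda_a\ge c-\lambda_a$ on an interval, with $c\le B$, then $\lambda_a\ge c-\delta$ from time $D$ after its start.

Call $t_0$ *low* if all $\lambda_a(t_0)\le-2$ and $-2-5\delta\le T(t_0)\le1$. Define *high* by reversing all signs. Time $0$ is low. We follow the system from a low time $t_0$, with all statements restricted to the interval under consideration.

*Slow phase.* Let $t_1$ be the first later time at which $\lambda_1=1+\delta$. Up to $t_1$ we have $T\le2+4\delta$. Otherwise $T>2+3\delta$ during a preceding period of length $D$. There $\tau_1\dot\lambda_1>1+2\delta-\lambda_1$, which forces $\lambda_1>1+\delta$.

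We claim that, up to $t_1$,
$$J_a\le2-ag/2\qquad(1\le a\le K).$$
For $a=1$ this follows from $J_1\le2-g+4\delta$. Suppose it holds for $a-1$. As long as $\lambda_a\le1-\delta$, (C2) gives $\sigma_a=-1$, so
$$\tau_a\dot\lambda_a\le c_a-\lambda_a,\qquad c_a=1-(a-1)g/2+\delta\in(-2,\,1-\delta).$$
Hence $\lambda_a\le c_a$ throughout the phase. By (5), $J_a\le2-(a-1)g/2-g(1-\delta)$, which proves the claim.

In particular $J_K\le-1$ and $\tau_*\dot T\ge1-\delta$. Thus $T$ increases, and the phase lasts at most $5\tau_*$. Moreover $T(t_1)\ge2-2\delta$. Otherwise the same use of (C2) would keep $\lambda_1\le\max(-2,\,T(t_1)-1+\delta)<1-\delta$.

*Fast phase.* On $[t_1,t_1+2KD]$ we have $2-3\delta\le T\le2+5\delta$. By (C2), $\sigma_1=1$ as long as $\lambda_1\ge-1+\delta$. During that time $\tau_1\dot\lambda_1\ge3-4\delta-\lambda_1$, so this condition never fails. After time $D$ we have $\lambda_1\ge3-5\delta$ and
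$$J_1\ge2+g-5\delta\ge2+g/2.$$

Suppose that $J_{a-1}\ge2+g/2$ for the rest of the phase. Using only $\sigma_a\ge-1$, we get $\lambda_a\ge1+g/2-2\delta\ge1+\delta$ after a further time $D$. From then on $\sigma_a=1$. After another time $D$ we have $\lambda_a\ge3$, and hence $J_a\ge2+g/2$.

By induction, the time $t_1+2KD$ is high, with $T\ge2-3\delta$ and $\sigma_1=1$. Conditions (C1) and (C2) are invariant under reversal of signs, so low and high times alternate. qed

### 3.2 Definition of the swarm

Rescale lengths so that $R=1$. Take the broadcast along the positive $x$-axis and write $u\in(0,1/3)$ for its magnitude. We use the constants of Section 3.1 with $g=2u$, and put $\alpha=(1-3u)/16$.

Three large integers $N,\kappa,M$ are chosen **in this order**. Put
$$\theta=1/N,\qquad\omega=\theta/4,\qquad\varepsilon=1/M.$$
Constants in $O(\cdot)$ depend only on $u$. Constants in $O_*(\cdot)$ may also depend on $N$ and $\kappa$, but not on $M$ or on time. Since $M$ is chosen last, every $O_*(\varepsilon)$ term may be assumed smaller than $\omega^2$.

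The swarm is a row of *bodies*, numbered from rear to front. *Joint* $j$ lies between bodies $j$ and $j+1$. The bodies are grouped into consecutive *segments* $S_0,\dots,S_{K+1}$, where $S_a$ has $N_a$ bodies:
$$N_0=N^{K+2},\qquad N_a=N^a\quad(1\le a\le K+1).$$
Each joint has a weight $\kappa_j$, a reference half-length $h_j^0$ and two reference forces $\bar F_j^\pm$.

| Joint | Location | $\kappa_j$ | $h^0_j$ | $\bar F_j^-$ | $\bar F_j^+$ |
|---|---|---|---|---|---|
| stiff | inside a segment | $\kappa$ | $(3-u)/4$ | $\kappa_j(h_j^0-\theta u)$ | $\kappa_j(h_j^0+\theta u)$ |
| spring | between $S_0$ and $S_1$ | $\omega/\alpha$ | $(3-u)/4$ | $\kappa_j(h_j^0-\theta u)$ | $\kappa_j(h_j^0+\theta u)$ |
| switch $a$, $1\le a\le K$ | between $S_a$ and $S_{a+1}$ | $1$ | $1-u-\omega$ | $1-u-\theta u-2\omega$ | $(1-u)(1-2\omega)+\theta u$ |

Put $f_j=\bar F^+_{j-1}-\bar F^-_j$. Here and below, terms for nonexistent joints are zero. The agents are distributed as follows.

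- Joint $j$ consists of $\lfloor\kappa_jM\rfloor$ followers.
- Body $j$ consists of $M^2$ agents, of which $\lfloor\theta M^2+f_jM/u\rfloor$ are leaders.

Let $x_i$ be the first coordinate of $p_i$ minus $\theta ut$. We use the following variables.

- $X_j$ is the average of $x_i$ over body $j$, and $h_j=(X_{j+1}-X_j)/2$.
- For $i$ in body $j$, write $x_i=X_j+(b_i-\theta)u+\xi_i$. The average of $\xi_i$ over the body is then $-\varepsilon f_j+O(\varepsilon^2)$.
- For $k$ in joint $j$, write $x_k=X_j+h_j-\theta u-\zeta_k$. Let $s_k$ be the fraction of the leaders of body $j+1$ that $k$ does not see.
- For the spring, write $h_j=h_j^0+\alpha T$.
- For switch $a$, write $h_j=h_j^0+\omega\lambda_a$. For its agents write $\zeta_k=\omega(1+\nu_k)$ and $s_k=(1+\sigma_k)/2$. The averages of $\nu_k$ and $\sigma_k$ over the switch are $\bar\nu_a$ and $\bar\sigma_a$.

The *initial configuration* lies on the $x$-axis. It has $h_j=h_j^0$ at the stiff joints, $T=0$, all $\lambda_a=-3$, all $\zeta_k=0$, and $\xi_i$ constant on each body. Let $\Omega\subset\mathbb R^{2n}$ be the open set obtained by moving each agent less than $\varepsilon$ from this configuration.

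**Definition 2.** A configuration is *admissible* if all second coordinates lie in $(-\varepsilon,\varepsilon)$, all stiff joints have $|h_j-h_j^0|<\omega$, and
$$|\xi_i|<\omega,\qquad|\zeta_k|<3\omega,\qquad|T|<3,\qquad|\lambda_a|<B+1 .$$

The admissible configurations form an open set containing $\Omega$.

**Lemma 4.** *In an admissible configuration, each body and each joint is a complete subgraph. A joint agent sees all of both adjacent bodies, except that a switch agent may miss leaders of the body ahead. There are no other links. In particular, the graph is connected.*

*Proof.* Up to errors $O(\omega)$, the followers of body $j$ are at $X_j$, its leaders are at $X_j+u$, and joint $j$ is at $X_j+h_j$. At a switch, $h_j=1-u+O(\omega)$. At the other joints,
$$\frac{1+u}2+\alpha\le h_j\le1-u-\alpha .$$
Consequently, up to $O(\omega)$:

- consecutive bodies are at distance at least $1+2\alpha$;
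- a joint is at distance at least $1+u$ from all other joints and all nonadjacent bodies;
- a joint is within $1-u$ of the body behind it and of the followers ahead;
- a joint other than a switch is within $1-\alpha$ of the leaders ahead.

The claims follow for large $N$. qed

In Sections 3.3 and 3.4 we fix a solution of (S) starting in $\Omega$. We work on the maximal interval $[0,t_*)$ on which it is admissible.

### 3.3 Dynamics of the bodies and joints

For joint $j$ define, with averages taken over its agents $k$,
$$F_j^-=\kappa_j\operatorname{avg}(h_j-\theta u-\zeta_k),\qquad F_j^+=\kappa_j\operatorname{avg}\big[(1-\theta s_k)(h_j+\theta u+\zeta_k)\big].$$
These are its pulls on the bodies behind and ahead of it. Put $\varphi_j^\pm=F_j^\pm-\bar F_j^\pm$.

**Lemma 5.** *The following hold.*

a) *All $\xi_i=O_*(\varepsilon)$, and*
$$M\dot X_j=\varphi_j^--\varphi_{j-1}^++O_*(\varepsilon).\tag{6}$$

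b) *Outside the switches, $\zeta_k=O_*(\varepsilon)$. In the switches,*
$$\dot\nu_k=-\nu_k+\sigma_k+O(\omega).\tag{7}$$

*Proof.* a) Let $i$ belong to body $j$, and let $k$ range over the joint agents that it sees. Since $X_j$ is the average over the body, (S) gives exactly
$$d_i\dot x_i=(d_i+1)(X_j-x_i)+\sum_{k}(x_k-X_j)+d_i(b_i-\theta)u .$$
The sum has $O_*(M)$ bounded terms, and $d_i=M^2+O_*(M)$. Therefore
$$\dot x_i=-\xi_i+\varepsilon^2\sum_{k}(x_k-X_j)+O_*(\varepsilon^2).$$
An agent of joint $j$ sees all of body $j$. An agent $k$ of joint $j-1$ sees a fraction $1-\theta s_k+O_*(\varepsilon)$ of it. Averaging over $i$ gives
$$\dot X_j=\varepsilon(f_j+F_j^--F_{j-1}^+)+O_*(\varepsilon^2),$$
which is (6). Subtracting the last two equations gives $\dot\xi_i=-\xi_i+O_*(\varepsilon)$. Since $\xi_i(0)=O_*(\varepsilon)$, a) follows.

b) Let $k$ belong to joint $j$. Its offsets to $X_j$ and $X_{j+1}$ sum to $2(\theta u+\zeta_k)$. Its offset to each leader ahead is $h_j+u+\zeta_k+O_*(\varepsilon)$. The agents of its own joint form a fraction $O_*(\varepsilon)$ of its neighbors. Thus
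$$\dot x_k=\frac{2(\theta u+\zeta_k)-\theta s_k(h_j+u+\zeta_k)}{2-\theta s_k}-\theta u+O_*(\varepsilon).$$
All the $\dot X_j$ are $O_*(\varepsilon)$, so
$$\dot\zeta_k=-\zeta_k+\frac{\theta s_k\,(h_j+u-\theta u)}{2-\theta s_k}+O_*(\varepsilon).$$
Outside the switches, $s_k=0$ and $\zeta_k(0)=O(\varepsilon)$, which gives the first claim. In a switch, $h_j+u=1+O(\omega)$ and $\theta s_k=2\omega(1+\sigma_k)$, which gives (7). qed

Substituting into the definitions of the forces, we obtain
$$
\begin{aligned}
\text{stiff joint:}\quad&\varphi_j^\pm=\kappa(h_j-h_j^0)+O_*(\varepsilon),\\
\text{spring:}\quad&\varphi_j^\pm=\omega T+O_*(\varepsilon),\\
\text{switch }a:\quad&\varphi_j^-=\omega(\lambda_a-\bar\nu_a),\\
&\varphi_j^+=\omega\big(\lambda_a+\bar\nu_a-(2-g)\bar\sigma_a\big)+O(\omega^2).
\end{aligned}\tag{8}
$$

The next lemma shows that each switch has hysteresis.

**Lemma 6.** *Each pair $(\lambda_a,\bar\sigma_a)$ satisfies (C2) with $\delta/2$ in place of $\delta$.*

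*Proof.* Put $\eta=\delta/10$ and fix an agent $k$ of switch $a$. Its distance from each leader of the body ahead is $1+\omega(\lambda_a+\nu_k)+O_*(\varepsilon)$. For large $N$ and $M$ we therefore have
$$|\dot\nu_k+\nu_k-\sigma_k|\le\eta,\qquad\sigma_k=\operatorname{sign}(\lambda_a+\nu_k)\ \text{ whenever }|\lambda_a+\nu_k|\ge\eta .$$
Initially $|\nu_k+1|\le\eta$, so $|\nu_k|\le1+\eta$ throughout.

Suppose $\lambda_a(t')\ge1+5\eta$, and let $\Delta=\log(2/\eta)$. We have $\dot\lambda_a=O_*(\varepsilon)$ and $\lambda_a(0)=-3+O_*(\varepsilon)$. Hence $t'>\Delta$, and $\lambda_a\ge1+4\eta$ on $[t'-\Delta,t']$. On this interval $\sigma_k=1$, so $\nu_k(t')\ge1-2\eta$.

Afterwards, as long as $\lambda_a\ge-1+5\eta$, the inequality $\nu_k\ge1-4\eta$ implies $\sigma_k=1$ and $\dot\nu_k\ge1-\eta-\nu_k$. So $\nu_k$ stays at least $1-2\eta$, and $\sigma_k$ stays equal to $1$.

The opposite sign is symmetric, except that $t'\le\Delta$ is now possible. In that case $\lambda_a<-2$ on $[0,t']$. Then $\sigma_k=-1$ there, and $\nu_k(t')\le-1+\eta$ follows from the initial condition.

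These conclusions hold for each agent of the switch, and hence for $\bar\sigma_a$. qed

### 3.4 Dynamics of the segments

**Lemma 7.** *There are functions $\hat T=T+O(\omega)$ and $\hat\lambda_a=\lambda_a+O(\omega)$ which, together with the $\bar\sigma_a$, satisfy (C1)–(C3).*

*Proof.* **Step 1: the segments are almost rigid.** Choose constants $X_j^0$ with $X_{j+1}^0-X_j^0=2h_j^0$. Put $z_j=X_j-X_j^0$, and let $Z_a$ be the average of $z_j$ over $S_a$. By (6) and (8), on each segment
$$M\dot z=-\tfrac\kappa2Lz+e,$$
where $L$ is the Laplacian of a path and every $|e_j|\le1$.

The spectral gap of this path depends only on its length. Initially $z_j-Z_a=O(\varepsilon)$. Hence $|z_j-Z_a|\le C(u,N)/\kappa+O_*(\varepsilon)$ for $j\in S_a$. We choose $\kappa$, and then $M$, so that
$$|z_j-Z_a|\le\omega^2.\tag{9}$$
It follows that
$$Z_1-Z_0=2\alpha T+O(\omega^2),\qquad Z_{a+1}-Z_a=2\omega\lambda_a+O(\omega^2)\quad(1\le a\le K).\tag{10}$$

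**Step 2: the motion of each segment.** For $1\le a\le K$ put
$$P_a=\lambda_a-\bar\sigma_a,\qquad I_a=\lambda_a-(1-g)\bar\sigma_a=g\lambda_a+(1-g)P_a .$$
Put also $I_0=T$ and $P_{K+1}=\bar\nu_0=\bar\nu_{K+1}=0$.

Sum (6) over a segment. The two forces of each stiff joint cancel up to $O_*(\varepsilon)$. For the tail this gives
$$MN_0\dot Z_0=\omega T+O(\omega^2).\tag{11}$$
For the other segments, we substitute $\bar\nu_a=\bar\sigma_a-\dot{\bar\nu}_a+O(\omega)$ from (7) into (8). The derivative terms are absorbed by setting
$$\tilde Z_a=Z_a-\frac{\omega(\bar\nu_a+\bar\nu_{a-1})}{MN_a}.$$
The result is
$$MN_a\dot{\tilde Z}_a=\omega(P_a-I_{a-1})+O(\omega^2)\qquad(1\le a\le K+1).$$

**Step 3: a triangular change of variables.** For $1\le a\le K+1$ define
$$m_a=\sum_{l=1}^a(1-g)^{a-l}N_l,\qquad Y_a=\frac1{m_a}\sum_{l=1}^a(1-g)^{a-l}N_l\tilde Z_l .$$
With $J_a$ as in (5), we have $I_a-(1-g)(P_a-J_{a-1})=J_a$. Induction on $a$ therefore gives
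$$Mm_a\dot Y_a=\omega(P_a-J_{a-1})+O(\omega^2).\tag{12}$$

Now $m_a=N^a(1+O(\omega))$, so the terms with $l<a$ have total weight $O(\omega)$ in $Y_a$. By (10), the numbers $Z_1,\dots,Z_{K+1}$ differ by $O(\omega)$. Thus $Y_a=Z_a+O(\omega^2)$. Define
$$\hat\lambda_a=\frac{Y_{a+1}-Y_a}{2\omega},\qquad\hat T=\frac{Y_{K+1}-Z_0}{2\alpha}.$$
By (10), these differ from $\lambda_a$ and $T$ by $O(\omega)$.

The ratios $m_a/m_{a+1}$ and $m_{K+1}/N_0$ are $O(\omega)$. Hence (11) and (12) give
$$2Mm_a\,\dot{\hat\lambda}_a=J_{a-1}-\lambda_a+\bar\sigma_a+O(\omega),\qquad\frac{2\alpha Mm_{K+1}}\omega\,\dot{\hat T}=-J_K+O(\omega).$$
Replacing $T,\lambda_a$ by $\hat T,\hat\lambda_a$ on the right costs another $O(\omega)$.

Take $\tau_a=2Mm_a$ and $\tau_*=2\alpha Mm_{K+1}/\omega$, so that $\tau_*/\tau_a\ge\alpha/\omega$. All the $O(\omega)$ constants depend only on $u$. We can therefore choose $N$ so that these errors are at most $\delta/2$ and $\alpha/\omega\ge A$. Then (C1) holds. Condition (C2) follows from Lemma 6, and (C3) from the definition of $\Omega$. qed

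### 3.5 The emergent oscillation

**Theorem 2.** *Let $0<|u|<R/3$. There are a number $n$, a set of leaders, and a nonempty open set $\Omega\subset\mathbb R^{2n}$ with the following properties. From each point of $\Omega$, equation (S) has a solution on $[0,\infty)$. For every such solution:*

a) *the visibility graph is connected at all times;*

b) *some links are lost and regained infinitely often;*

c) *there are two agents $i,i'$ with*
$$\limsup_{t\to\infty}|p_i-p_{i'}|-\liminf_{t\to\infty}|p_i-p_{i'}|\ge\frac{R-3|u|}{3}.$$

*In particular, the swarm does not settle. The fraction of leaders can be made arbitrarily small.*

*Proof.* Take the swarm of Section 3.2. On $[0,t_*)$, every inequality of Definition 2 holds with a margin independent of time:

- The second coordinates obey a gathering rule without input. Their maximum does not increase and their minimum does not decrease.
- Lemma 5 bounds $\xi_i$, and $\zeta_k$ outside the switches, by $O_*(\varepsilon)$.
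- In the switches $|\nu_k|\le1+\eta$, so $|\zeta_k|\le(2+\eta)\omega$.
- At the stiff joints, (9) gives $|h_j-h_j^0|\le\omega^2$.
- Lemmas 3 and 7 give $|T|\le2+6\delta$ and $|\lambda_a|\le B+\delta$.

So a solution remains admissible for as long as it is defined. Lemma 4 gives a), and Appendix A gives existence on $[0,\infty)$.

By Lemmas 3 and 7, $\bar\sigma_1$ takes both values $1$ and $-1$ at arbitrarily late times. The links from the first switch to the leaders ahead are then all absent or all present, respectively. This proves b).

By the same lemmas, $\limsup T\ge2-4\delta$ and $\liminf T\le-2+4\delta$. Choose one follower in each of the two bodies adjacent to the spring. Their distance is $(3-u)/2+2\alpha T+O_*(\varepsilon)$. Its upper and lower limits differ by at least $7\alpha>(1-3u)/3$, which proves c).

Finally, the fraction of leaders is $1/N+O_*(\varepsilon)$, and $N$ may be as large as we wish. qed

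## 4 Summary and directions for future research

On a fixed connected graph, uniform and scaled influence lead to the same kind of motion. When the graph follows the agents, they do not. With uniform influence, a constant broadcast to fixed leaders always produces finitely many rigid line formations. With scaled influence, each link to a leader contributes thrust, and this can drive a permanent oscillation of a connected swarm. No positive bound on $|u|/R$ that is independent of $n$ excludes this behavior.

Several questions remain open. Our swarm is very large and its size depends on $|u|/R$, and we do not know the smallest swarm that fails to settle. The restriction $|u|<R/3$ comes from the spacing in Lemma 4, and we do not claim that it is sharp. We have also not shown that the oscillation tends to a periodic orbit, and we do not know whether $p(t)/t$ always converges under scaled influence.

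## Appendix A. Existence of solutions

Call a pair of agents *critical* if their distance is exactly $R$. A choice of links for the critical pairs is *consistent* if, under the resulting velocities, every linked critical pair strictly approaches and every unlinked critical pair strictly separates.

Given a consistent choice, the linear flow of that graph is a solution for a short time, with no critical pairs after the starting time. Velocities are bounded, so a solution has a limit at any finite endpoint. Hence, if a consistent choice exists at every reachable configuration, a maximal continuation by such pieces is defined on $[0,\infty)$.

The times at which this continuation has a critical pair are isolated from the right, and so are countable. It therefore solves the equation under either convention at distance $R$. It remains to find consistent choices.

### A.1 Uniform influence

Choose the critical links so as to maximize $|\dot p|$. For a critical pair $\{i,j\}$, let $\psi=|p_i-p_j|^2/2$, and note that $\nabla\psi\neq0$.

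If the link is present, deleting it replaces $\dot p$ by $\dot p+\nabla\psi$. Maximality then gives $\langle\dot p,\nabla\psi\rangle\le-|\nabla\psi|^2/2<0$. If the link is absent, comparison with $\dot p-\nabla\psi$ gives $\langle\dot p,\nabla\psi\rangle>0$. So the choice is consistent, and (1) has a solution from every initial configuration.

### A.2 Scaled influence, admissible configurations

By Lemma 4, each critical pair consists of a switch agent $k$ and a leader $i$ ahead of it. The vector $p_i-p_k$ is within $O(\varepsilon)$ of $(1,0)$.

Let $\mu_k$ and $\mu_i$ be the average offsets from these agents to their neighbors. For every choice of critical links, $|\mu_k|=O(\omega)$ and $|\mu_i|=u+O(\omega)$, so both are less than $1/2$. Deleting the link changes $\dot p_k$ and $\dot p_i$ by
$$\frac{\mu_k-(p_i-p_k)}{d_k-1}\qquad\text{and}\qquad\frac{\mu_i+(p_i-p_k)}{d_i-1},$$
respectively. Along the forward direction of any critical pair, the first vector is negative and the second is positive. The deletion thus strictly increases the separation rate of this pair, and does not decrease that of any other critical pair.

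Start with all critical links present. As long as some present critical link has a nonnegative separation rate, delete it. The process terminates in a consistent choice. Solutions from $\Omega$ remain admissible by the proof of Theorem 2, so they can be continued for all time.
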